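\documentclass[3p,preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\def\F{{\cal F}}
\def\L{{\cal L}}
\def\M{{\cal M}}
\def\cP{{\cal P}}
\def\cQ{{\cal Q}}
\def\cR{{\cal R}}
\def\R{{\mathbb R}}
\def\sumi{\sum_{i=1}^n}

\begin{document}
\begin{frontmatter}

\title{On monotone completion of risk markets with investment:\\
Sharp bounds on the size of a step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a competitive risk market whose agents use coherent risk measures, and in which $m$ agents also make investments that move spot prices. We assume that spot prices are unique, that profits are continuous in investment, and that all agents but at most one are strictly risk averse. Without investment, Khajepour et al.\ (2025) showed that refining the traded scenario bundles never lowers total welfare. We determine how large the steps must be for monotone completion to survive investment. On an atomless probability space with a risk-neutral agent, splitting each bundle into at most $m+1$ parts per round is enough for total welfare to increase to the first best along suitable equilibria. With finitely many scenarios, starting from no risk trading, it is enough to list instruments singly and finish with one batch of $m$. Both bounds are sharp: for each $m\ge2$ there is a CVaR economy in which every sequence of smaller steps from no trading must make all agents much worse off before it makes any agent better off. Finally, with finitely many scenarios and enough agents, one of them risk neutral, every continuous dependence of the agents' welfare on the market span occurs in some economy, provided total welfare is strictly greatest in the complete market.
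\end{abstract}
\end{frontmatter}

\section{Introduction and background}

In liberalized electricity systems, and in other capital-intensive industries, a main purpose of risk trading is to support investment. A firm that cannot hedge its revenue may build too little or build the wrong plant \cite{ES,MES}. Ralph and Smeers \cite{RS} showed that a complete risk market removes this distortion when agents have coherent risk measures \cite{ADEH}. Markets acquire their instruments gradually, however, so it matters what happens on the way to completeness.

Khajepour, Pritchard, Ralph and Zakeri \cite{KPRZ} proposed completing a market by repeatedly splitting its traded bundles of scenarios in two. Their agents have fixed losses. Each split therefore relaxes a social optimization problem, and total welfare cannot fall. Once agents invest, a new instrument changes capacities, hence spot prices, hence the losses that remain uninsured. The relaxation argument no longer applies.

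It has been known since Hart \cite{Hart} that such price effects can make a particular new market harmful to everyone; Newbery and Stiglitz \cite{NS} give a related example driven by investment. Elul \cite{Elul} and Cass and Citanna \cite{CC} proved that, generically and with enough missing markets, one suitably chosen asset helps everyone while another harms everyone. These results concern a single step. They do not say whether a designer who is free to choose the instruments can keep improving welfare all the way to completeness. Hara \cite{Hara} showed that this can be done, one security at a time, in finite-state exchange economies with one good, where there are no spot prices to move. As far as we know, the question has remained open when there are.

We answer it for investment equilibria, under the two standing assumptions of Section \ref{sec:finite}. The answer depends on the number $m$ of agents who invest, and not on the number of technologies or commodities.

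\begin{itemize}
\item On an atomless space with a risk-neutral agent, any bundled market can be completed with total welfare increasing to the first best, by splitting each bundle into at most $m+1$ parts per round. Without a risk-neutral agent, $n$ parts suffice for $n$ agents (Theorem \ref{th:refine}).
\item With finitely many scenarios, one can go from no risk trading to the complete market with nondecreasing total welfare, listing instruments singly except for a last batch of $m$ (Theorem \ref{th:batch}).
\item Neither bound can be lowered. For each $m\ge2$ there is an economy with $m$ CVaR investors in which completion benefits everyone, yet every route from no trading that uses smaller steps first imposes a large loss on everyone. The loss can be any multiple of the eventual gain (Theorem \ref{th:sharp}).
\item With $d+1$ scenarios, $d$ investors and at least $2d+1$ agents, one of them risk neutral, the first welfare theorem is essentially the only restriction on a continuous dependence of welfare on the market (Theorem \ref{th:anything}). For instance, every addition to every market can harm every agent, unless it completes the market.
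\end{itemize}

Thus, on an atomless space with a risk-neutral agent, the two-way splitting of \cite{KPRZ} can be made monotone in every economy with $m$ investors exactly when $m\le1$. Incomplete markets can have several equilibria \cite{GLP}, and our positive results, like Theorem 1 of \cite{KPRZ}, assert monotonicity along a selection of them. In the economies of our negative theorems, equilibrium welfare is unique.

Section \ref{sec:finite} lays out the model, gives an example, and treats finitely many scenarios. Section \ref{sec:general} treats bundle refinement on an atomless space and proves that both bounds are sharp. Two proofs are deferred to the appendices.

\section{Incomplete Markets with Investment: finite discrete case}
\label{sec:finite}

We state the model, Proposition \ref{prop:basic} and the lemmas of this section on an arbitrary probability space $(\Omega,\F,P)$, since they are needed again in Section \ref{sec:general}. Fix $1\le p<\infty$ and let $q$ be the conjugate exponent. There are $n\ge2$ agents. Agent $i$ evaluates a loss $Z\in\L_p$ by
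\[
r_i(Z)=\max\{E[YZ]:Y\in D_i\},
\]
where $D_i$ is a convex, weak* compact set of probability densities in $\L_q$. In particular $r_i$ is Lipschitz on $\L_p$.

Before the scenario is known, agent $i$ chooses an investment $x_i$ from a nonempty compact convex set $X_i$ in a Euclidean space. We call the agent an {\em investor} if $X_i$ has more than one point. The investors are agents $1,\ldots,m$, where $m\ge1$, and $X=\prod_iX_i$. Once $\omega$ is known, agent $i$ chooses net sales $y$ of finitely many commodities at a cost $C_i(x_i,y,\omega)\in(-\infty,\infty]$, convex in $(x_i,y)$. Consumers have negative sales, and their utility is a negative cost. A spot price {\em clears} if the agents have profit-maximizing net sales that sum to zero.

\medskip
{\bf Assumptions.} The following are in force for the whole paper.
\begin{enumerate}
\item At most one agent is risk neutral ($r_i=E$). All others are strictly risk averse: $r_i(Z)>E[Z]$ for nonconstant $Z$. This covers $\hbox{CVaR}_\beta$ with $\beta<1$, whose risk set consists of the densities bounded by $1/\beta$.
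\item For each $x\in X$ there is a unique random clearing price $\pi(x)$, and the loss
\[
Z_i(a,x)=\min_y\{C_i(a,y,\cdot)-\pi(x)\cdot y\}
\]
defines a continuous map $X_i\times X\to\L_p$.
\end{enumerate}

The loss $Z_i(a,x)$ is convex in the agent's own investment $a$. Also
\begin{equation}
\sumi Z_i(a_i,x)\le\sumi Z_i(a_i,a)\qquad\hbox{for }a,x\in X,
\label{eq:spot}
\end{equation}
because the quantities that clear the market at $a$ remain feasible at the price $\pi(x)$, and the payments for them cancel.

\begin{definition}
A {\em market} is a finite-dimensional subspace $\M\subseteq\L_p$ containing the constants. An {\em equilibrium} of $\M$ consists of $x\in X$, trades $W_1,\ldots,W_n\in\M$ with $\sum_iW_i=0$, and a linear price $\lambda$ on $\M$, such that each $(x_i,W_i)$ solves
\begin{equation}
\min\quad\lambda(w)+r_i(Z_i(a,x)-w)\quad\hbox{s.t.}\quad a\in X_i,\ w\in\M .
\label{eq:agent}
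\end{equation}
The {\em welfare} $u_i$ of agent $i$ is the negative of this minimum, and {\em total welfare} is $U=\sum_iu_i$.
\end{definition}

We write $\M_0$ for the constants (no risk trading), and $\M_\cP$ for the span of the indicators of the bundles in a finite partition $\cP$. When $\Omega$ is finite, every scenario is taken to have positive probability and $\M_{CM}=\L_p$ is the complete market. Define
\[
F(a,W;x)=\sumi r_i(Z_i(a_i,x)-W_i),\qquad
G(a,x)=\inf\Big\{F(a,W;x):W\in\L_p^n,\ \sumi W_i=0\Big\}.
\]
The {\em first best} is $U^*=-\inf_xG(x,x)$. It is finite because $r_i\ge E$. Every equilibrium has $U=-F(x,W;x)\le U^*$.

The next proposition collects facts of a standard kind (compare \cite{RS,GLP}). Its proof is in \ref{app:basic}.

\begin{proposition}
\label{prop:basic}
\begin{enumerate}
\item[(a)] A pair $(x,W)$ belongs to an equilibrium of $\M$ if and only if it minimizes $F(\cdot,\cdot\,;x)$ over investments in $X$ and trades in $\M$ that sum to zero.
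\item[(b)] Every market has an equilibrium.
\item[(c)] If $G(x,x)=-U^*$, then $G(a,x)\ge-U^*$ for all $a\in X$.
\item[(d)] For each $\alpha>0$ there is a finite partition $\cQ$ such that every equilibrium of every market containing $\M_\cQ$ has $U\ge U^*-\alpha$. In particular, if $\Omega$ is finite, every equilibrium of $\M_{CM}$ has $U=U^*$.
\end{enumerate}
\end{proposition}

If an agent is risk neutral, then $\lambda=E$ in every equilibrium, and that agent will take the other side of any trade. Agent $i$ then values a loss at
\begin{equation}
r_i^\M(Z)=\min_{w\in\M}\{E[w]+r_i(Z-w)\}=\max\{E[YZ]:Y\in D_i,\ Y-1\perp\M\},
\label{eq:hedged}
\end{equation}
where $g\perp\M$ means that $E[gw]=0$ for all $w\in\M$. The minimum is attained by Assumption 1, and the equality is the minimax theorem \cite{Sion}. In this case $x$ is an equilibrium investment exactly when each $x_i$ minimizes $r_i^\M(Z_i(\cdot,x))$.

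\medskip
{\bf Example 1.}
There are three equally likely scenarios and one commodity. Three generators and three retailers use $\hbox{CVaR}_{1/3}$. Generator $i$ builds and sells $x_i\in[0,4]$ at a cost $x_i^2/2$, with an overrun of $3x_i$ in scenario $i$. Retailer $i$ serves a load of $3K$ in the two scenarios other than $i$, at a fixed tariff of $5$. A risk-neutral agent has $6K$ units of must-run output, and also consumes with inverse demand $11-z$. The spot price is thus $\pi=11-\sum_ix_i$.

Let $\xi_i=3\cdot1_{\{i\}}-1$, $\sigma_i=r_i^\M(\xi_i)\in[0,2]$ and $s=\sum_i\sigma_i$. The equilibrium investment is the unique maximizer of
\[
\textstyle\sum_i(10-\sigma_i)x_i-\frac12\sum_ix_i^2-\frac12\big(\sum_ix_i\big)^2 .
\]
Hence $x_i=\pi-1-\sigma_i$ and $\pi=(14+s)/4\le5$. The maximum value $V$ is $24$ in $\M_0$, is $37.5$ in $\M_{CM}$, and never exceeds $37.5$. Retailer $i$ has welfare $K(5-\pi)(2-\sigma_i)$, and adding up gives
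\[
U=30K+V-Ks(6-s)/4 .
\]
The last term vanishes in $\M_0$, where $s=6$, and in $\M_{CM}$, where $s=0$. For any other market, the orthogonal complement is spanned by a permutation of $(1,-t,t-1)$ with $\frac12\le t\le1$. By (\ref{eq:hedged}) the $\sigma_i$ are then $1/t$, $t$ and $1-t$, so $s\in[2,3]$ and $U\le30K+37.5-2K$. If $K\ge7$, every possible first instrument lowers total welfare. The extra investment moves income from the risk-neutral agent to retailers who cannot yet insure it.

\subsection{Arbitrary welfare effects}

In Example 1 investment responds to the market, and spot prices turn that response into transfers between agents. The next lemma shows that the transfers can be prescribed. Its concave utility is a lower envelope of affine functions, as in Afriat \cite{Afriat}.

\begin{lemma}
\label{lem:test}
Let $m<n$ and let agent $n$ be risk neutral. Take $\epsilon>0$, $c\in\R$ and, for $i\le m$, a vector $b_i$ and a bounded random vector $\zeta_i$ of the same length as $x_i$. For $i<n$ let $T_i(x)=\tau(x)\cdot\eta_i$, where $\tau:X\to\R^\ell$ is continuous and $\eta_i$ is a bounded random vector. Then some economy satisfying Assumption 2 has
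\begin{align*}
Z_i(a,x)&=a\cdot(\zeta_i-b_i+\epsilon x_i)+T_i(x)&&\hbox{for }i\le m,\\
Z_i&=T_i(x)&&\hbox{for }m<i<n,\\
Z_n&=-c-\tfrac\epsilon2|x|^2-\textstyle\sum_{i<n}T_i(x),
\end{align*}
where $x=(x_1,\ldots,x_m)$. The equilibrium investment, prices and welfare of a market $\M$ are unique if
\begin{equation}
r_i^\M(a\cdot\zeta_i+T_i(x))=r_i^\M(a\cdot\zeta_i)+r_i^\M(T_i(x))
\quad\hbox{for all }i\le m,\ a\in X_i,\ x\in X .
\label{eq:separate}
\end{equation}
\end{lemma}

\begin{proof}
Extend $\tau$ to a bounded continuous function on the whole Euclidean space. There is one primary commodity for each coordinate of $x$, and there are $\ell$ secondary commodities. An investor $i$ who chooses $a$ pays $a\cdot\zeta_i$ and sells exactly $a$ of the corresponding primary commodities. Each agent $i<n$ must buy the vector $\eta_i$ of secondary commodities. Agent $n$ is endowed with $\sum_{i<n}\eta_i$, and values consumption $(z,e)$ of the primary and secondary commodities at $c+\Phi(z,e)$, where
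\[
\Phi(z,e)=b\cdot z-\tfrac\epsilon2|z|^2+\inf_{z'}\big\{\tfrac\epsilon2|z'-z|^2+\tau(z')\cdot e\big\}.
\]
The terms in $|z|^2$ cancel, so $\Phi$ is a finite infimum of affine functions and is concave. Since $\tau$ is bounded, only points with $|z'-z|=O(|e|^{1/2})$ matter in the infimum, which therefore equals $\tau(z)\cdot e+o(|e|)$. Thus the only supergradient of $\Phi$ at $(z,0)$ is $(b-\epsilon z,\tau(z))$. Clearing forces $(z,e)=(x,0)$, so $\pi(x)=(b-\epsilon x,\tau(x))$. This gives the stated losses.

Under (\ref{eq:separate}), an equilibrium $x_i$ minimizes $r_i^\M(a\cdot\zeta_i)-a\cdot(b_i-\epsilon x_i)$ over $a\in X_i$. Given two equilibria $x$ and $x'$, compare each with the other and add the two inequalities. The result is $\epsilon|x_i-x_i'|^2\le0$. The investment determines the spot prices and, by (\ref{eq:hedged}), the welfare.
\end{proof}

When $\Omega$ is finite we topologize the set of markets through their orthogonal projections. It is then compact, and $\M_{CM}$ is an isolated point.

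\begin{theorem}
\label{th:anything}
Let there be $d+1\ge2$ scenarios and $n\ge2d+1$ agents. Fix any risk measures satisfying Assumption 1 with agent $n$ risk neutral. Let $v_1,\ldots,v_n$ be continuous real functions on the set of markets such that
\begin{equation}
\sumi v_i(\M)<\sumi v_i(\M_{CM})\qquad\hbox{whenever }\M\ne\M_{CM}.
\label{eq:fwt}
\end{equation}
Then there is an economy with these risk measures and $d$ investors in which every equilibrium of every market $\M$ has $u_i=v_i(\M)$ for all $i$.
\end{theorem}

\begin{proof}
We first arrange for investment to reveal the market. Let $\xi=(\xi_1,\ldots,\xi_d)$ be an orthonormal basis of the mean-zero random variables. For a market $\M$, let $\Pi_\M$ be the orthogonal projection of $\R^d$ onto $\{a:a\cdot\xi\in\M\}$. By strict risk aversion there is $\kappa>0$ with $r_i(a\cdot\xi)\ge\kappa|a|$ for all $a$ and all $i<n$. Hence
\begin{equation}
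r_i^\M(a\cdot\xi)\ge\kappa|a-\Pi_\M a|,
\label{eq:kink}
\end{equation}
and both sides vanish when $a\cdot\xi\in\M$.

In Lemma \ref{lem:test} take $m=d$, $X_i=[-1,1]^d$, $\zeta_i=\xi$ and $b_i=\epsilon e_i$, where $e_i$ is the $i$th unit vector and $\epsilon\le\kappa$. The investors' transfers will be nonrandom, so (\ref{eq:separate}) holds. At $x_i=\Pi_\M e_i$, the objective of investor $i$, apart from the transfer, is
\[
r_i^\M(a\cdot\xi)-\epsilon a\cdot(e_i-\Pi_\M e_i)\ \ge\ (\kappa-\epsilon)|a-\Pi_\M a|\ \ge\ 0,
\]
and it vanishes at $a=x_i$. So the unique equilibrium investment, read as a matrix, is $x=\Pi_\M$.

We now choose the transfers. Put $\sigma_j(\M)=r_{d+j}^\M(\xi_j)$ for $j\le d$. This is the minimum of $r_{d+j}((e_j-\Pi_\M a)\cdot\xi)$ over $a$ in a fixed large ball, so it is continuous in $\M$. By (\ref{eq:kink}), $\sum_j\sigma_j(\M)>0$ for every incomplete $\M$. With $v=\sum_iv_i$, define $\gamma(\M_{CM})=0$ and otherwise
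\[
\gamma(\M)=\frac{v(\M_{CM})-v(\M)-\frac\epsilon2\big(d-|\Pi_\M|^2\big)}{\sum_j\sigma_j(\M)},
\]
where $|\Pi_\M|^2$, the sum of the squared entries, is the rank of $\Pi_\M$. The incomplete markets form a compact set. By (\ref{eq:fwt}) we can therefore fix $\epsilon$ so small that the continuous function $\gamma$ is nonnegative. Set
\[
T_{d+j}(\Pi_\M)=-v_{d+j}(\M)+\gamma(\M)\big(\xi_j-\sigma_j(\M)\big)\qquad(j=1,\ldots,d),
\]
and $T_i(\Pi_\M)=-v_i(\M)$ for the remaining $i<n$. The coefficients of $1$ and of the $\xi_j$ are continuous on the closed set of projection matrices. They extend continuously to $X$ by Tietze's theorem, so the $T_i$ have the form required in Lemma \ref{lem:test}.

For $i<n$ we obtain $u_i=-r_i^\M(T_i(\Pi_\M))=v_i(\M)$, by positive homogeneity. Finally, with $c=v(\M_{CM})-\epsilon d/2$,
\[
u_n=c+\tfrac\epsilon2|\Pi_\M|^2-\sum_{i<n}v_i(\M)-\gamma(\M)\sum_j\sigma_j(\M)=v_n(\M).\qedhere
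\]
\end{proof}

By Proposition \ref{prop:basic}(d), the weak form of (\ref{eq:fwt}) holds in every economy. Theorem \ref{th:anything} is thus a counterpart, for market structure, of the Sonnenschein--Mantel--Debreu theorem on excess demand \cite{Debreu}. Taking $v_i(\M_{CM})=0$, and $v_i(\M)=-\dim\M$ otherwise, gives the following.

\begin{corollary}
\label{cor:anti}
For the scenarios and risk measures of Theorem \ref{th:anything}, there is an economy with $d$ investors in which every agent strictly prefers the complete market to all others, and yet is strictly worse off in $\M'$ than in $\M$ whenever $\M\subsetneq\M'\subsetneq\M_{CM}$.
\end{corollary}

\subsection{Adding instruments}

With fewer than $d$ investors there is room to add instruments without disturbing investment. The tool is each agent's own price of risk.

\begin{lemma}
\label{lem:shadow}
In any equilibrium $(x,W,\lambda)$ of $\M$, each agent has a density $Y_i\in D_i$ with
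\begin{equation}
E[Y_iw]=\lambda(w)\ \hbox{ for }w\in\M,\qquad E[Y_iZ_i(a,x)]\ge-u_i\ \hbox{ for }a\in X_i .
\label{eq:shadow}
\end{equation}
If a larger market is priced by $w\mapsto E[Y_iw]$ and the spot price remains $\pi(x)$, then $(x_i,W_i)$ remains optimal for agent $i$.
\end{lemma}

\begin{proof}
The minimax theorem applied to (\ref{eq:agent}) gives
\[
-u_i=\max_{Y\in D_i}\ \inf_{a\in X_i,\,w\in\M}\big\{\lambda(w)-E[Yw]+E[YZ_i(a,x)]\big\}.
\]
A maximizer makes the infimum finite, so it satisfies (\ref{eq:shadow}). For any $a$ and any $w\in\L_p$ we then have $E[Y_iw]+r_i(Z_i(a,x)-w)\ge E[Y_iZ_i(a,x)]\ge-u_i$.
\end{proof}

We also need the other agents' trades to balance at the investors' price. The next lemma is a version of Hara's result \cite{Hara} for functions that need not be smooth or strictly convex.

\begin{lemma}
\label{lem:hyperplane}
Let $f_j$ be finitely many real convex functions on $\R^k$, $k\ge1$. Suppose that $\sum_jf_j(w_j)$ has bounded sublevel sets on $\{\sum_jw_j=0\}$. Then there are a linear hyperplane $H$ and points $w_j\in\arg\min_Hf_j$ with $\sum_jw_j=0$.
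\end{lemma}

\begin{proof}
The case $k=1$ is trivial. For $k\ge2$, $\delta>0$ and a unit vector $\theta$, let $w_j^\delta(\theta)$ be the unique minimizer of $f_j+\delta|\cdot|^2$ on $\theta^\perp$. The sum $\sum_jw_j^\delta(\theta)$ is continuous and even in $\theta$, and is orthogonal to $\theta$. Suppose it never vanishes. Normalizing it gives a self-map of the sphere that is homotopic to the identity, and so has degree one. But an even map factors through projective space and has even degree. Hence the sum vanishes at some $\theta_\delta$.

Since $f_j(w_j^\delta(\theta_\delta))\le f_j(0)$, these minimizers stay bounded as $\delta\to0$. Pass to limits $\theta$ and $w_j\in\theta^\perp$ along a subsequence. For $w\in\theta^\perp$, comparing $w_j^\delta(\theta_\delta)$ with the projection of $w$ onto $\theta_\delta^\perp$ gives $f_j(w_j)\le f_j(w)$ in the limit.
\end{proof}

\begin{theorem}
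\label{th:batch}
Let there be $d+1$ scenarios and $m\le d$ investors, and fix an equilibrium of $\M_0$. There are markets $\M_0\subset\M_1\subset\cdots\subset\M_{d-m}$ with $\dim\M_t=t+1$, and equilibria of them starting from the given one, along which no agent's welfare falls. Listing $m$ more instruments together completes the market and brings total welfare to its maximum $U^*$.
\end{theorem}

\begin{proof}
Let $x$ be the given investment, take $Y_i$ from Lemma \ref{lem:shadow}, and put $\lambda(w)=E[Y_1w]$. The $m-1$ equations $E[Y_iw]=\lambda(w)$, $2\le i\le m$, hold on some space $H$ of mean-zero random variables of dimension $d-m+1$.

For each non-investor $j$, let $f_j(w)=\lambda(w)+r_j(Z_j(x_j,x)-w)$. The price terms cancel when $\sum_jw_j=0$. The hypothesis of Lemma \ref{lem:hyperplane} therefore holds on every subspace of $H$, by the estimate in the proof of Proposition \ref{prop:basic}(b). Applying the lemma repeatedly gives $H\supset H_{d-m}\supset\cdots\supset H_0=\{0\}$, with $\dim H_t=t$, such that on each $H_t$ the non-investors have optimal trades summing to zero. (If there are no non-investors, any such chain will do.)

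Let $\M_t=\M_0+H_t$. Adding a constant to a trade does not change the objective in (\ref{eq:agent}). By Lemma \ref{lem:shadow}, $(x_i,0)$ is thus optimal for each investor in $\M_t$ at the price $\lambda$, and we have an equilibrium. Prices stay fixed while choice sets grow, so nobody's welfare falls. The last assertion is Proposition \ref{prop:basic}(d).
\end{proof}

In particular, the conclusion of Corollary \ref{cor:anti} is impossible with fewer than $d$ investors, so the number of investors in Theorem \ref{th:anything} is the least possible.

\section{Incomplete Markets with Investment: arbitrary probability space}
\label{sec:general}

We now return to the bundled instruments of \cite{KPRZ}. A {\em $k$-way refinement} of a finite partition splits each of its bundles into at most $k$ parts. We use Lyapunov's theorem in the following form \cite{DWW}. If $P$ is atomless, $g$ is an integrable random vector, and $\theta_1,\ldots,\theta_N\ge0$ sum to one, then any event $Q$ can be partitioned into events $Q_l$ with $E[g1_{Q_l}]=\theta_lE[g1_Q]$. We may take $Q_l$ empty when $\theta_l=0$.

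\subsection{Refining bundles}

\begin{theorem}
\label{th:refine}
Let $P$ be atomless. Let $k=m+1$ if some agent is risk neutral, and $k=n$ otherwise. Fix a finite partition $\cP_0$ and an equilibrium of $\M_{\cP_0}$. Then there are successive $k$-way refinements $\cP_1,\cP_2,\ldots$, and equilibria of the markets $\M_{\cP_t}$ starting from the given one, whose total welfare is nondecreasing and converges to $U^*$. If $\F$ is countably generated, the partitions can be chosen to generate $\F$.
\end{theorem}

\begin{proof}
We proceed in cycles. A cycle starts from a partition $\cP$ and an equilibrium with investment $x$ and total welfare $U$. Take $Y_i$ from Lemma \ref{lem:shadow}. Define a random vector in $\R^{k-1}$ by $g=(Y_i-1)_{i\le m}$ if some agent is risk neutral, and by $g=(Y_i-Y_n)_{i<n}$ otherwise. Call an event $A$ {\em balanced} if $E[g1_A]=0$. By (\ref{eq:shadow}), the bundles of $\cP$ are balanced.

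\smallskip
{\em Step 1: balanced refinements do no harm.}
Let $\cR$ be a finite refinement of $\cP$ into balanced bundles. If no agent is risk neutral, all the $Y_i$ define the same price on $\M_\cR$. By Lemma \ref{lem:shadow}, the old investments and trades form an equilibrium at that price.

If some agent is risk neutral, price $\M_\cR$ by $E$, which agrees on $\M_\cR$ with every investor's $Y_i$. By Lemma \ref{lem:shadow}, the investors' old decisions remain optimal. The risk-averse non-investors choose optimal trades, and the risk-neutral agent takes the other side. This is again an equilibrium with investment $x$.

In either case prices are fixed, so each agent's welfare is nondecreasing as $\cR$ is refined, and each investor's welfare is constant. Let $\bar U\in[U,U^*]$ be the supremum of total welfare over these equilibria. Suppose for now that $\bar U<U^*$.

\smallskip
{\em Step 2: a balanced refinement that is one round from a fine partition.}
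Take $\cQ$ from Proposition \ref{prop:basic}(d) with $\alpha=(U^*-\bar U)/2$. Refining it if necessary, we may assume that it refines $\cP$. If $\F$ is countably generated, we may also assume that the next event in a fixed generating sequence is a union of its cells.

Fix a bundle $B\in\cP$, and let $Q_1,\ldots,Q_N$ be the cells of $\cQ$ inside it. The pointed cone
\[
\Big\{\theta\in\R_+^N:\ \sum_{j=1}^N\theta_jE[g1_{Q_j}]=0\Big\}
\]
contains $(1,\ldots,1)$, because $B$ is balanced. It is cut out of the orthant by $k-1$ equations, so each extreme ray has at most $k$ nonzero coordinates. By Carath\'eodory's theorem, $(1,\ldots,1)$ is a sum of at most $N$ vectors $\theta^l$ on extreme rays. Use Lyapunov's theorem to partition each $Q_j$ into events $Q_{jl}$ with $E[g1_{Q_{jl}}]=\theta^l_jE[g1_{Q_j}]$, and put $A_l=\bigcup_jQ_{jl}$.

The events $A_l$ partition $B$. Each is balanced, and each meets at most $k$ cells of $\cQ$. Doing this for every $B$ defines a partition $\cR$.

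\smallskip
{\em Step 3: the cycle.}
Disjoint unions of balanced events are balanced. By repeatedly halving the list of the $A_l$ in each bundle, we pass from $\cP$ to $\cR$ through two-way refinements with balanced bundles. By Step 1, total welfare is nondecreasing during these rounds and stays at most $\bar U$.

The common refinement of $\cR$ and $\cQ$ is a $k$-way refinement of $\cR$. Choose any equilibrium of it, which exists by Proposition \ref{prop:basic}(b). Its total welfare is at least $U^*-\alpha>\bar U$. This ends the cycle, and the gap to $U^*$ has been at least halved. If $\bar U<U^*$ in every cycle, the theorem follows.

\smallskip
{\em Step 4: the case $\bar U=U^*$.}
Every equilibrium in Step 1 has total welfare at most $-G(x,x)$. So now $G(x,x)=-U^*$, and Proposition \ref{prop:basic}(c) applies. We claim that $x$ is an equilibrium investment for every finite refinement of $\cP$.

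If no agent is risk neutral, then $U=\bar U=U^*$. The current pair $(x,W)$ then satisfies $F(x,W;x)\le G(a,x)$ for every $a$, and the claim follows from Proposition \ref{prop:basic}(a).

If some agent is risk neutral, then $G(a,x)=\sum_iE[Z_i(a_i,x)]$, so each $x_i$ minimizes $E[Z_i(\cdot,x)]$. In the equilibria of Step 1 the quantities $-u_i-E[Z_i(x_i,x)]$ are nonnegative, and their sum has infimum $U^*-\bar U=0$. For an investor the quantity is the same in all these equilibria, so it is zero. Hence $Y_i=1$ satisfies (\ref{eq:shadow}) for every investor. With this choice every event is balanced, and Step 1 gives the claim.

With $x$ fixed, total welfare is nondecreasing under refinement by Proposition \ref{prop:basic}(a), exactly as in \cite{KPRZ}. Continue with two-way refinements that resolve, in turn, the partitions of Proposition \ref{prop:basic}(d) for $\alpha=1,\frac12,\frac13,\ldots$ and any generating events.
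\end{proof}

{\bf Interpretation.}
Step 2 is the classical decomposition of a mean-zero distribution on $\R^{k-1}$ into mean-zero distributions on at most $k$ points (see \cite{Winkler}). It groups scenarios that an investor values above the market price with scenarios that the investor values below it. Such bundles give investors no reason to change their plans, but they leave the market one round away from a fine partition. The detour is short. A cycle takes at most $\lceil\log_2|\cQ|\rceil+1$ rounds and ends with at most $k|\cQ|$ bundles.

\subsection{Smaller steps do not suffice}

Call a passage from $\M$ to $\M'\supseteq\M$ a {\em small step} if either
\begin{enumerate}
\item[(i)] $\dim\M'\le\dim\M+m-1$, or
\item[(ii)] $\M=\M_\cP$ and $\M'=\M_{\cP'}$, where $\cP'$ is an $m$-way refinement of $\cP$.
\end{enumerate}
The payoffs in (i) and the events in (ii) are arbitrary. In particular, they may depend on lotteries unrelated to the agents' losses.

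\begin{theorem}
\label{th:sharp}
Let $m\ge2$ and $K>0$, and suppose that $\Omega$ can be partitioned into $n=m+1$ equally likely events. There is an economy with $m$ investors using $\hbox{CVaR}_{1/n}$ and one risk-neutral agent that has the following properties.
\begin{enumerate}
\item[(a)] In all equilibria of a market $\M$, all agents have the same welfare $u(\M)$.
\item[(b)] $u(\M_0)=0$. Any market in which the $n$ events are traded attains the first best, with $u=1$.
\item[(c)] If $\M_0\subseteq\M_1\subseteq\cdots\subseteq\M_t$ is any sequence of small steps and $u(\M_t)>0$, then $u(\M_{t'})\le-K$ for some $t'<t$.
\end{enumerate}
\end{theorem}

The hypothesis on $\Omega$ holds for every atomless space, and for arbitrarily large finite ones. Let $A_1,\ldots,A_n$ be the events. For $i\le m$ put
\[
\xi_i=n1_{A_i}-1,\qquad\sigma_i(\M)=r_i^\M(\xi_i)\in[0,m],\qquad s(\M)=\sum_{i=1}^m\sigma_i(\M).
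\]
Then $s(\M_0)=m^2$, and $s(\M)=0$ when the events are traded. The key point is that a small step cannot carry $s$ from near one end of this range to near the other, however the market has been prepared.

\begin{lemma}
\label{lem:nojump}
Let $\delta=m^{-3/2}/7$. If $\M\subseteq\M'$ is a small step and $s(\M)>m^2-\delta$, then $s(\M')\ge\delta$.
\end{lemma}

The proof is in \ref{app:nojump}.

\begin{proof}[Proof of Theorem \ref{th:sharp}.]
Let $\phi(s)=(1-s/m^2)(1-\Lambda s)$, with $\Lambda$ so large that $\phi\le-K$ on $[\delta,m^2-\delta]$. Then $\phi\le0$ on $[\delta,m^2]$. We construct an economy with $u(\M)=\phi(s(\M))$.

In Lemma \ref{lem:test} take $X_i=[0,m]$, $\epsilon=m^{-2}$, $\zeta_i=\epsilon\xi_i$, $b_i=\epsilon m$ and $c=n-\epsilon m^3/2$. For $x\in X$ write $\hat\sigma_i=m-x_i$ and $\hat s=\sum_i\hat\sigma_i$, and set
\[
T_i(x)=\gamma(x)(\xi_i-\hat\sigma_i)-\phi(\hat s),\qquad
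\gamma(x)=\epsilon+n\Lambda\Big(1-\frac{\hat s}{m^2}\Big)+\frac{\epsilon|\hat\sigma|^2}{2\hat s}.
\]
The last term is at most $\epsilon\hat s/2$ and is taken to be zero at $\hat s=0$. So $\gamma$ is continuous and positive. Using $m^3-|x|^2=2m\hat s-|\hat\sigma|^2$, we find
\begin{equation}
\gamma(x)\hat s=n\big(1-\phi(\hat s)\big)-\tfrac\epsilon2\big(m^3-|x|^2\big).
\label{eq:budget}
\end{equation}

Up to constants, $a\zeta_i$ and $T_i(x)$ are nonnegative multiples of $\xi_i$. Hence (\ref{eq:separate}) holds, and
\[
r_i^\M(Z_i(a,x))=\big(\epsilon a+\gamma(x)\big)\big(\sigma_i(\M)-\hat\sigma_i\big)-\phi(\hat s).
\]
When $\hat\sigma_i=\sigma_i(\M)$ for all $i$, every choice of $a$ is optimal. This is therefore the unique equilibrium investment, and each investor has welfare $\phi(s)$, where $s=s(\M)$. By (\ref{eq:budget}),
\[
u_n=c+\tfrac\epsilon2|x|^2-\gamma(x)s-m\phi(s)=\phi(s).
\]
This proves (a). Part (b) follows from $\phi(m^2)=0$, $\phi(0)=1$ and
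\[
U^*=\max_{x\in X}\Big\{c+\epsilon\sum_{i=1}^m\big(mx_i-x_i^2/2\big)\Big\}=n .
\]

For (c), note that $u(\M_t)>0$ forces $s(\M_t)<\delta$. Let $t'$ be the first index with $s(\M_{t'})\le m^2-\delta$. By Lemma \ref{lem:nojump}, $s(\M_{t'})\ge\delta$. Hence $t'<t$ and $u(\M_{t'})\le-K$.
\end{proof}

{\bf Remark.}
Here $\phi<0$ on $(1/\Lambda,m^2)$. A monotone completion from $\M_0$ must therefore leave investment unchanged until a single step takes it almost to the first best. So the pattern used in Theorems \ref{th:batch} and \ref{th:refine} cannot in general be avoided. We do not know whether $n$ can be replaced by $m+1$ in Theorem \ref{th:refine} when no agent is risk neutral and $n>m+1$.

\medskip
The utility $\Phi$ of Lemma \ref{lem:test} couples the commodities. Up to an arbitrarily small error, the same effects arise with ordinary demand curves in separate trading periods.

\begin{proposition}
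\label{prop:periods}
Consider an economy constructed for Theorem \ref{th:anything} or Theorem \ref{th:sharp}, and let $\alpha>0$. Its spot market can be replaced by finitely many separate trading periods, each with a decreasing inverse demand, fixed net loads, and output linear in investment. This can be done so that, in every equilibrium of every market, each agent's welfare is within $\alpha$ of its original value.
\end{proposition}

\begin{proof}
Keep the primary commodities as periods with their linear inverse demands, and discard the secondary ones. By the Stone--Weierstrass theorem, $\tau$ is uniformly approximated on $X$ by finite sums $\sum_t\tau_t\exp(-\theta_t\cdot x)$, with $\tau_t\in\R^\ell$ and vectors $\theta_t\ge0$. For a small $\mu>0$, add a period $t$ in which the investors' output is $\mu\theta_t\cdot x$ and agent $n$ has utility $\mu(1-e^{-z/\mu})$. Give agent $i<n$ the fixed load $\tau_t\cdot\eta_i$ in that period, and endow agent $n$ with the total of these loads. The clearing price is $\exp(-\theta_t\cdot x)$.

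The payments for the loads approximate the $T_i(x)$, while the extra revenue and consumer surplus are $O(\mu)$. For any $\alpha'>0$ we can thus keep every $Z_i(a,x)$ within $\alpha'$ of its original value, uniformly in $(a,x,\omega)$.

Let $x$ and $x'$ be equilibrium investments for $\M$ in the old and new economies. Then $x_i'$ is $2\alpha'$-optimal for the old objective at $x'$. The comparison at the end of the proof of Lemma \ref{lem:test} now gives $\epsilon|x_i-x_i'|^2\le2\alpha'$. The old losses are uniformly continuous in the supremum norm, and each $r_i^\M$ is $1$-Lipschitz in that norm. So the change in welfare tends to zero with $\alpha'$, uniformly in $\M$.
\end{proof}

\appendix
\section{Proof of Proposition \ref{prop:basic}.}
\label{app:basic}

(a) Adding the agents' optimality conditions shows that an equilibrium minimizes $F(\cdot,\cdot\,;x)$. Conversely, let $(x,W)$ be a minimizer, and for $w\in\M$ put
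\[
\Psi(w)=\inf\Big\{F(a,W';x):a\in X,\ W'\in\M^n,\ \sumi W_i'=w\Big\}.
\]
This function is convex, and it is finite because $r_i\ge E$. Take $-\lambda\in\partial\Psi(0)$. Then $F(a,W';x)+\sum_i\lambda(W_i')\ge F(x,W;x)$ for all $a\in X$ and $W'\in\M^n$. The left side separates by agent, so each $(x_i,W_i)$ solves (\ref{eq:agent}).

\smallskip
(b) Subtracting their means from trades that sum to zero leaves $F$ unchanged, so we may restrict to mean-zero trades. Since $\M$ is finite-dimensional, there is $\kappa>0$ such that
\[
r_i(Z-w)\ge r_i(-w)-r_i(-Z)\ge\kappa\|w\|_p-r_i(-Z)
\]
for every strictly risk-averse agent and every mean-zero $w\in\M$. The trade of a risk-neutral agent does not affect that agent's term, and is determined by the other trades. Hence $F(a,W;x)\to\infty$ as $\|W\|\to\infty$, uniformly in $a$ and $x$, and $W$ may be confined to a compact convex set.

Associate with $x$ the set of investments $a$ that occur in minimizers of $F(\cdot,\cdot\,;x)$. This correspondence has nonempty convex values and a closed graph. Kakutani's theorem gives a fixed point, which is an equilibrium investment by (a).

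\smallskip
(c) We have $G(a,x)=\rho\big(\sum_iZ_i(a_i,x)\big)$, where $\rho(Z)=\inf\{\sum_ir_i(V_i):\sum_iV_i=Z\}$ is finite, convex, monotone and Lipschitz. So $G$ is continuous and is convex in $a$, and $G(a,x)\le G(a,a)$ by (\ref{eq:spot}). We now use Minty's argument from the theory of variational inequalities. For $x^t=x+t(a-x)$ with $0<t\le1$,
\[
G(x,x)\le G(x^t,x^t)\le(1-t)G(x,x^t)+tG(a,x^t)\le(1-t)G(x,x)+tG(a,x^t).
\]
Thus $G(a,x^t)\ge G(x,x)$, and we let $t\to0$.

\smallskip
(d) Let $x^*$ minimize $G(x,x)$ over $X$. For each $x\in X$ we have $G(x^*,x)\le G(x^*,x^*)=-U^*$. Since simple functions are dense in $\L_p$, there are simple trades $W^x$ summing to zero with $F(x^*,W^x;x)<-U^*+\alpha$. By continuity, the same trades satisfy this inequality when the last argument ranges over a neighbourhood of $x$. Finitely many such neighbourhoods cover $X$. Let $\cQ$ be the partition generated by the corresponding simple functions, and apply (a). \qed

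\section{Proof of Lemma \ref{lem:nojump}.}
\label{app:nojump}

Since each $\sigma_i\le m$, the hypothesis gives $\sigma_i(\M)>m-\delta$ for every $i\le m$. Let $Y_i$ attain the maximum in (\ref{eq:hedged}) for $Z=\xi_i$, and put $g_i=Y_i-1$. Then $g_i\perp\M$, and $|g_i|\le m$ because $0\le Y_i\le n$. From $nE[Y_i1_{A_i}]-1>m-\delta$ we obtain $E[Y_i1_{A_i^c}]<\delta/n$. Therefore
\begin{equation}
\|g_i-\xi_i\|_1=\|Y_i-n1_{A_i}\|_1=2E[Y_i1_{A_i^c}]<2\delta/n .
\label{eq:close}
\end{equation}
Write $g=(g_1,\ldots,g_m)$ and $\xi=(\xi_1,\ldots,\xi_m)$. Both have Euclidean length at most $m^{3/2}$.

Let $\cP=\{\Omega\}$ for a step of type (i), and let $\cP$ be the partition defining $\M$ for a step of type (ii). In both cases $\M_\cP\subseteq\M$. For each $B\in\cP$, the requirement $1_B\,(\theta_B\cdot g)\perp\M'$ imposes at most $m-1$ linear conditions on $\theta_B\in\R^m$. In case (i) there is one for each new instrument. In case (ii) there is one for each part of $B$, and their sum holds automatically. We can thus choose a unit vector $\theta_B$ satisfying them. Let $\theta$ be the random vector equal to $\theta_B$ on $B$.

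For $j\le m$, the variable $h_j=\theta_j\,(\theta\cdot g)$ is a linear combination of the variables $1_B\,(\theta_B\cdot g)$. So $h_j\perp\M'$, and also $|h_j|\le m^{3/2}$. Hence $1+m^{-3/2}h_j$ is a density with values in $[0,2]$, and it is feasible in (\ref{eq:hedged}) for $\M'$. Using $E[\xi_j]=0$ and summing over $j$, we get
\[
s(\M')\ \ge\ m^{-3/2}E[(\theta\cdot g)(\theta\cdot\xi)]\ \ge\ m^{-3/2}E[(\theta\cdot\xi)^2]-2\delta,
\]
where the second inequality follows from (\ref{eq:close}).

It remains to bound $E[(\theta\cdot\xi)^2]$. The events $A_i$ are disjoint, so $\xi_i\xi_j=-1-\xi_i-\xi_j$ for $i\ne j$, while $\xi_i^2=n(1+\xi_i)-1-2\xi_i$. With $\bar\theta=\sum_j\theta_j$, this gives
\[
(\theta\cdot\xi)^2=n-\bar\theta^{\,2}+\sum_{i=1}^m\big(n\theta_i^2-2\theta_i\bar\theta\big)\xi_i .
\]
Here $n-\bar\theta^{\,2}\ge n-m=1$. The coefficient of $\xi_i$ lies in $\M_\cP$, so it is orthogonal to $g_i$, and its absolute value is at most $n+2\sqrt m\le2n$. By (\ref{eq:close}), the last sum therefore has expectation at least $-4m\delta$. We conclude that
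\[
s(\M')\ \ge\ m^{-3/2}(1-4m\delta)-2\delta\ \ge\ m^{-3/2}-6\delta\ =\ \delta ,
\]
as required. \qed

\end{document}
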